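# Characterizing the Generalization Error of the Gibbs Algorithm with Lautum or Mutual Information Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

At inverse temperature $\alpha$, the expected generalization error of the Gibbs algorithm is known to equal $(I+L)/\alpha$, where $I$ and $L$ are the mutual and lautum information between the hypothesis and the training set. We refine this formula into separate identities for $I$ and $L$, and use them to show that one of the two terms suffices. For $n$ independent samples and losses in $[0,1]$, the error lies between $L/\alpha$ and $(2/\alpha+2/n)L$, and we find the best upper coefficient for every $n$ and $\alpha$. The error also lies between $I_\Sigma/\alpha$ and $(2/\alpha+12/\sqrt n)I_\Sigma$, where $I_\Sigma$ is the sum of the individual sample mutual informations. This coefficient has optimal order. Consequently, equivalences previously proved for fixed $\alpha$ hold uniformly when $\alpha=o(\sqrt n)$, and this range is sharp. Finally, for $\sigma$-sub-Gaussian losses and $\sigma\alpha=o(n)$, we reduce the constant in the bound $2\sigma^2\alpha/n$ to the optimal value $1+o(1)$.

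## 1. Introduction

The Gibbs algorithm is one of the few learning algorithms whose generalization error has a simple exact formula. Aminian et al. (2021) proved that the error equals the symmetrized KL information between hypothesis and data, divided by the inverse temperature.

That formula involves two information measures of the whole training set, and it does not say how large either one is. The omission matters, because the upper bound derived from the formula depends on the unknown ratio of the two terms. Zhu and Bu (2024) showed that the terms are asymptotically equal when a bounded loss and the temperature are fixed and the sample size grows. Their analysis does not cover an inverse temperature that grows with the sample size, as it does for Bayesian posteriors. Here we compare the two terms at every sample size and every temperature.

### 1.1 Problem Formulation

The training set $S=(Z_1,\dots,Z_n)$ has law $P_S$, and $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ is a measurable loss. The empirical and population risks are $L_E(w,s)=\frac1n\sum_i\ell(w,z_i)$ and $L_P(w)=\mathbb E[L_E(w,S)]$. Given a prior probability measure $\pi$ and $\alpha>0$, the Gibbs algorithm draws $W$ with $\pi$-density
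$$
p(w|s)=\frac{e^{-\alpha L_E(w,s)}}{V(s)},\qquad V(s)=\int e^{-\alpha L_E(w,s)}\,\pi(dw).
$$
We assume that $\mathbb E[L_P(W)]<\infty$, and study
$$
\overline{\mathrm{gen}}\triangleq\mathbb E[L_P(W)-L_E(W,S)].
$$

Write $P=P_{W,S}$ and $Q=P_W\otimes P_S$. The mutual information is $I(W;S)=D(P\|Q)$, and the lautum information (Palomar and Verdú, 2008) is $L(W;S)=D(Q\|P)$. Their sum is $I_{\mathrm{SKL}}(W;S)$. Theorem 1 of Aminian et al. (2021) states that
$$
\alpha\,\overline{\mathrm{gen}}=I(W;S)+L(W;S).\tag{1}
$$

To treat dependent and independent data together, we partition the samples into $m$ mutually independent blocks $S_1,\dots,S_m$ of at most $k$ samples each. Every $P_S$ admits the trivial partition $(m,k)=(1,n)$. For independent samples we take $(m,k)=(n,1)$. We write $S^{-j}$ for the blocks other than $S_j$, and set
$$
Q_j\triangleq P_{W,S^{-j}}\otimes P_{S_j},\qquad \iota_j\triangleq\log\frac{dP}{dQ_j}.
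$$

The interaction between hypothesis and sample in the loss is measured by
$$
c\triangleq\sup_{w,w',z,z'}\big|\ell(w,z)-\ell(w,z')-\ell(w',z)+\ell(w',z')\big|.
$$
Losses in $[0,1]$ have $c\le2$. We also use the functions
$$
\varphi(x)\triangleq x(e^x-1)\ge 0,\qquad \Lambda(x)\triangleq\coth\frac x2-\frac2x,\qquad\Lambda(0)\triangleq0.
$$
The function $\Lambda$ is a rescaled Langevin function. It is odd and increasing, with $|\Lambda(x)|<1$ and $|\Lambda(x)|\le|x|/6$. Logarithms are natural, and $x_-=\max\{-x,0\}$.

### 1.2 Contributions

Theorem 1 splits (1) into two exact identities and derives two-sided characterizations by a single information measure. For independent samples, it gives
$$
\frac{L(W;S)}{\alpha}\le\overline{\mathrm{gen}}\le\Big(\frac2\alpha+\frac cn\Big)L(W;S),\tag{2}
$$
$$
\frac1\alpha\sum_{i=1}^nI(W;Z_i)\le\overline{\mathrm{gen}}\le\Big(\frac2\alpha+\frac{6c}{\sqrt n}\Big)\sum_{i=1}^nI(W;Z_i).\tag{3}
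$$
These bounds hold for every prior, data distribution and temperature. We find the best possible upper coefficient in (2), and show that the one in (3) is optimal up to a universal factor.

Theorem 2 treats losses that are only sub-Gaussian on the left tail. It asymptotically halves the known upper bound when $\sigma\alpha/n\to0$, and shows that the known constant is optimal when $\sigma\alpha/n\to\infty$.

### 1.3 Motivations for a Single Information Measure

**Bayesian scaling:** Tempered posteriors have $\alpha$ proportional to $n$. In this regime, (2) shows that lautum information determines the error up to a constant factor. Section 2.2 shows that mutual information can be a vanishing fraction of the sum in (1).

**Individual samples:** The quantity $I(W;Z_i)$ involves one training point rather than $n$. By (3), these simpler quantities determine the error up to a constant factor when $c\alpha=O(\sqrt n)$.

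**Explicit bounds:** The upper bound of Aminian et al. (2021, Theorem 2) assumes a constant $C_E\le L(W;S)/I(W;S)$. We find the largest constant that is valid for given $c$, $\alpha$ and $n$.

### 1.4 Other Related Works

**Information-theoretic generalization error bounds:** Xu and Raginsky (2017) and Bu et al. (2020) bound the error of general algorithms by square roots of $I(W;S)$ and $I(W;Z_i)$, respectively. Wu et al. (2022) obtain bounds linear in $I(W;Z_i)$ under a central condition on the excess loss. The bound (3) needs no such condition, but is specific to the Gibbs algorithm.

**Generalization error of the Gibbs algorithm:** Aminian et al. (2024) give supersample and replace-one versions of (1), all in terms of symmetrized divergences. Our Lemma 1 is a variant of their replace-one identity. Perlaza and Zou (2024) derive further exact expressions, including ones for general algorithms. The closest work is Zhu and Bu (2024). For a fixed i.i.d. problem with bounded loss and fixed $\alpha$, they prove that $I(W;S)\sim L(W;S)$ and $\sum_iI_{\mathrm{SKL}}(W;Z_i)\sim I_{\mathrm{SKL}}(W;S)$. Corollary 1 strengthens both statements.

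**Comparison of information measures:** Palomar and Verdú (2008) show that lautum information is at least mutual information for Gaussian channels. Sason and Verdú (2016) compare the two directions of KL divergence under a bounded likelihood ratio, and we use their pointwise method. Applied directly to $P$ and $Q$, that method gives a factor of order $1+c\alpha$, whereas (2) has $2+c\alpha/n$. We also use dual total correlation (Han, 1978) and the comparison of mutual information with erasure information, which Raginsky et al. (2016) applied to learning.

## 2. Generalization Error of the Gibbs Algorithm

Two quantities govern how the sum in (1) is divided:
$$
B\triangleq\sum_{j=1}^mI(S_j;S_{>j}\mid W,S_{<j}),\qquad
\theta\triangleq\frac{\sum_j\mathbb E_{Q_j}[\varphi(\iota_j)\Lambda(\iota_j)]}{\sum_j\mathbb E_{Q_j}[\varphi(\iota_j)]},
$$
with $\theta=0$ if the denominator vanishes. The number $B\ge0$ is the dual total correlation of the blocks given $W$. It measures the dependence among the blocks created by observing the hypothesis. The number $\theta\in(-1,1)$ is a weighted average of $\Lambda(\iota_j)$, so it is small when no single block has much influence.

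**Theorem 1.** *Consider the Gibbs algorithm with any prior, any data distribution, and any partition into independent blocks.*

*(i) The expected generalization error satisfies*
$$
\alpha\,\overline{\mathrm{gen}}=\frac{2\,(I(W;S)+B)}{1+\theta}=\frac{2\,(L(W;S)-B)}{1-\theta}.\tag{4}
$$

*(ii) If $c<\infty$ and $u\triangleq c\alpha k/n$, then $|\theta|\le\Lambda(u)$ and*
$$
\frac{2\,I(W;S)}{1+\Lambda(u)}\le\alpha\,\overline{\mathrm{gen}}\le\frac{2\,L(W;S)}{1-\Lambda(u)}\le(2+u)\,L(W;S).\tag{5}
$$

*(iii) Under the same assumption,*
$$
\sum_{j=1}^mI(W;S_j)\le\alpha\,\overline{\mathrm{gen}}\le\big(2+6u\sqrt m\big)\sum_{j=1}^mI(W;S_j).\tag{6}
$$

**Sketch of Proof:** Given all blocks but one, the algorithm is again a Gibbs algorithm. Hence $\alpha\,\overline{\mathrm{gen}}$ is the sum of the symmetrized divergences between $P$ and the $Q_j$. The forward divergences add up to $I(W;S)+B$, so the reverse divergences add up to $L(W;S)-B$. This yields (i), and (ii) follows from $|\iota_j|\le u$.

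For (iii), we center $\log(dP/dQ)$ in both arguments. This removes the partition function and leaves, for each $w$, a sum of independent terms. We show that its variance is at most $(1+O(u\sqrt m))\,\alpha\,\overline{\mathrm{gen}}$. A change of measure in each block then gives a bound linear in $\sum_jI(W;S_j)$. Appendix A contains the full proof. ∎

Eliminating $B$ and $\theta$ from (4) recovers (1). Taking $(m,k)=(n,1)$ gives (2) and (3). For example, with independent samples, losses in $[0,1]$ and $\alpha=n$, (1) and (5) give
$$
L(W;S)\le n\,\overline{\mathrm{gen}}\le2.92\,L(W;S).
$$

### 2.1 General Properties

The following consequences are proved in Appendix A.3.

**Corollary 1.** *Suppose that the samples are independent. Then*
$$
\sum_{i=1}^nI_{\mathrm{SKL}}(W;Z_i)\le I_{\mathrm{SKL}}(W;S).\tag{7}
$$
*If also $\tau\triangleq c\alpha/\sqrt n<\infty$, then each of*
$$
2I(W;S),\qquad2L(W;S),\qquad2\sum_iI(W;Z_i),\qquad\sum_iI_{\mathrm{SKL}}(W;Z_i)
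$$
*lies between $(1-4\tau)\,\alpha\,\overline{\mathrm{gen}}$ and $(1+4\tau)\,\alpha\,\overline{\mathrm{gen}}$.*

For general joint distributions, either side of (7) can be the larger one (Aminian et al., 2024). For the Gibbs algorithm with independent samples, (7) fixes the sign of the gap studied by Zhu and Bu (2024, Theorem 1).

The second statement extends their asymptotic equivalences from fixed $\alpha$ to $c\alpha=o(\sqrt n)$, with an explicit relative error. The prior, the loss and the data distribution may all vary with $n$.

### 2.2 Example: Mean Estimation

Estimating the mean of a bit already shows that these results are sharp. Let $\mathcal W=\mathcal Z=\{0,1\}$ and $\ell(w,z)=\frac c2(w-z)^2$, whose interaction constant is $c$. Let the samples be i.i.d. Bernoulli$(\delta)$, and put $u=c\alpha/n$ and $\tau=c\alpha/\sqrt n$.

**Proposition 1** (proved in Appendix B).

*(a) For every $n\ge1$ and $\alpha,c>0$,*
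$$
\sup_{\delta,\pi}\frac{2I(W;S)}{\alpha\,\overline{\mathrm{gen}}}=1+\Lambda(u),\qquad
\inf_{\delta,\pi}\frac{2L(W;S)}{\alpha\,\overline{\mathrm{gen}}}=1-\Lambda(u).
$$

*(b) If $\delta=1/2$ and $\pi$ is uniform, then*
$$
\alpha\,\overline{\mathrm{gen}}\ge\max\{1,\tau/7-1\}\,I(W;S).
$$
*If moreover $n\to\infty$ and $\tau\to\tau_0\in(0,\infty)$, then none of the four quantities in Corollary 1 is asymptotic to $\alpha\,\overline{\mathrm{gen}}$.*

By (a), both constants involving $\Lambda(u)$ in (5) are optimal. Repeating each sample $k$ times shows that they are also optimal for blocks of size $k$.

By (b), the factor in (6) has the right order, even if the sum is replaced by the larger quantity $I(W;S)$. The condition $c\alpha=o(\sqrt n)$ for the equivalences cannot be relaxed to $c\alpha=O(\sqrt n)$. Letting $\tau\to\infty$ shows that the lower bound in (2) is asymptotically attained.

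## 3. Tighter Expected Generalization Error Upper Bound

We now drop the assumption $c<\infty$. A random variable $Y$ is $\sigma$-sub-Gaussian on the left tail if $\log\mathbb E[e^{t(\mathbb EY-Y)}]\le\sigma^2t^2/2$ for all $t\ge0$.

**Theorem 2** (proved in Appendix C). *Let the samples be i.i.d., and let $\ell(w,Z)$ be $\sigma$-sub-Gaussian on the left tail for every $w$. With $b\triangleq\sigma\alpha/n$,*
$$
\overline{\mathrm{gen}}\le\frac{\sigma^2\alpha}{n}\Big(1+\frac{b^2}{4}\Big).\tag{8}
$$
*Conversely, for given $n$ and $\alpha,\sigma>0$, let $G$ be the supremum of $n\,\overline{\mathrm{gen}}/(\sigma^2\alpha)$ over all such learning problems. Then $G\ge1$. Uniformly in $n$, we have $G\ge1+b^2/24-O(b^4)$ as $b\to0$, and $G\ge2-o(1)$ as $b\to\infty$.*

**Remark 1 (Previous Results).** Under the same assumptions, Aminian et al. (2021, Theorem 2; 2024, Theorem 5) prove that
$$
\overline{\mathrm{gen}}\le\frac{2\sigma^2\alpha}{(1+C_E)n}\quad\text{whenever }0\le C_E\le\frac{L(W;S)}{I(W;S)}.
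$$
The choice $C_E=0$ gives $G\le2$. The bound (8) is smaller for all $b<2$. As $b\to0$, both its leading constant and the order of its correction are optimal. Kuzborskij et al. (2019) obtain $4\sigma^2\alpha/n$ under sub-Gaussianity with respect to the posterior. For bounded losses, Zhu and Bu (2024, Theorem 5) obtain the leading constant $1$, with $\sigma$ equal to half the range, for fixed $\alpha$ and sufficiently large $n$.

**Remark 2 (Choice of $C_E$).** By Theorem 1 and Proposition 1, the largest $C_E$ valid for all i.i.d. problems with given $c,\alpha,n$ is
$$
C_E=\frac{1-\Lambda(u)}{1+\Lambda(u)}=\frac{e^u-1-u}{ue^u-e^u+1},\qquad u=\frac{c\alpha}n.
$$
This tends to zero as $c\to\infty$. The extremal problems have $\delta\to0$, so their sub-Gaussian parameters tend to zero for each fixed $c$, by (17) below. Hence sub-Gaussianity alone guarantees no positive $C_E$, and (8) cannot be obtained from a universal choice of this constant.

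## 4. Conclusion

We separated the two terms in the symmetrized KL formula for the Gibbs algorithm. For bounded losses and independent samples, lautum information determines the generalization error up to a constant factor when $\alpha=O(n)$. Mutual information does so when $\alpha=O(\sqrt n)$, even when it is measured one sample at a time. Neither range can be enlarged. We have not determined the best numerical constant in (6), or the exact value of $G$ at intermediate $b$.

## A. Proof of Theorem 1

Write $J=\alpha\,\overline{\mathrm{gen}}$, $I=I(W;S)$, $L=L(W;S)$ and $g=\log(dP/dQ)$. Let $H_j(w,s_j)$ be $\alpha/n$ times the total loss of $w$ on block $j$, so that $\alpha L_E=\sum_jH_j$. Let $F(s)=-\log V(s)\ge0$.

The density of $W$ given $S^{-j}$ is the average of $p(w|s)$ over block $j$. Therefore
$$
\begin{aligned}
g&=-\alpha L_E(w,s)+F(s)+a(w),\\
\iota_j&=-H_j(w,s_j)+F(s)+a_j(w,s^{-j}),
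\end{aligned}\tag{9}
$$
for almost everywhere finite functions $a$ and $a_j$. The measures $P$, $Q$ and $Q_j$ are mutually absolutely continuous.

### A.1 Parts (i) and (ii)

The first lemma applies the cancellation argument of Aminian et al. (2021) to one block at a time.

**Lemma 1.** *Each $H_j$ is $P$-integrable, and*
$$
J=\sum_j\big(D(P\|Q_j)+D(Q_j\|P)\big)=\sum_j\mathbb E_{Q_j}[\varphi(\iota_j)].
$$

*Proof.* We first check integrability. Choose $w$ with $a(w)$ and $L_P(w)$ finite and $\mathbb E[e^{g(w,S)}]=1$. Then
$$
0\le F(S)\le e^{g(w,S)}+\alpha L_E(w,S)-a(w),
$$
so $F(S)$ is integrable.

Under $Q_j$, the pair $(W,S_j)$ has the product law, so $\mathbb E_{Q_j}H_j=\mathbb E_QH_j<\infty$. By (9),
$$
a_j\le e^{\iota_j}+H_j,\qquad -a_j\le e^{-\iota_j}+F.
$$
The first bound is $Q_j$-integrable, and the second is $P$-integrable. The pair $(W,S^{-j})$ has the same law under both measures, so $a_j$ is integrable under both. Finally, $0\le H_j\le a_j+F+e^{-\iota_j}$ shows that $H_j$ is $P$-integrable.

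The law of $S$ is also the same under $P$ and $Q_j$. The terms $F$ and $a_j$ therefore cancel, and
$$
\mathbb E_P[\iota_j]-\mathbb E_{Q_j}[\iota_j]=\mathbb E_Q[H_j]-\mathbb E_P[H_j].
$$
Summing over $j$ proves the lemma. ∎

For the trivial partition, Lemma 1 is the identity (1), namely $J=I+L=\mathbb E_Q[\varphi(g)]$.

The next lemma is the usual privacy estimate for the exponential mechanism (McSherry and Talwar, 2007).

**Lemma 2.** *Let $c<\infty$. Changing one block of $s$ changes $\log p(w|s)$, and hence $g(w,s)$, by at most $u$. Consequently $|\iota_j|\le u$ and $|g|\le mu$.*

*Proof.* If $s$ and $s'$ differ only in block $j$, then
$$
\frac{p(w|s)}{p(w|s')}=\int e^{H_j(w,s_j')-H_j(w,s_j)-H_j(w',s_j')+H_j(w',s_j)}\,p(w'|s)\,\pi(dw').
$$
The exponent lies in $[-u,u]$, which proves the first claim. Averaging $p(w|s')$ over one block, or over all blocks, gives the other two. ∎

*Proof of (i).* Direct calculation gives
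$$
xe^x-e^x+1=\frac{1+\Lambda(x)}2\,\varphi(x),\qquad e^x-1-x=\frac{1-\Lambda(x)}2\,\varphi(x).\tag{10}
$$
The first identity and Lemma 1 imply that $\sum_jD(P\|Q_j)=(1+\theta)J/2$. By the chain rule and independence of the blocks,
$$
D(P\|Q_j)=I(S_j;W,S^{-j})=I(S_j;W\mid S_{<j})+I(S_j;S_{>j}\mid W,S_{<j}).
$$
Summing gives $I+B=(1+\theta)J/2$. Subtracting this from $I+L=J$ gives $L-B=(1-\theta)J/2$. ∎

*Proof of (ii).* Lemma 2 gives $|\theta|\le\Lambda(u)$. The first two inequalities in (5) then follow from (4) and $B\ge0$. For $u>0$, (10) gives
$$
\frac2{1-\Lambda(u)}=\frac{u(e^u-1)}{e^u-1-u}=u+\frac{u^2}{e^u-1-u}\le u+2.
$$
The case $u=0$ is immediate. ∎

### A.2 Part (iii)

Independence gives $I(W;S_j)\le I(W;S_j\mid S_{<j})$. Hence $\sum_jI(W;S_j)\le I\le J$, which is the lower bound.

For the upper bound we may assume $u>0$, since otherwise $J=0$. Put $\tau=u\sqrt m$. With $(W',S')\sim Q$, define
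$$
r_j(w,s_j)=-\mathbb E\big[H_j(w,s_j)-H_j(w,S_j')-H_j(W',s_j)+H_j(W',S_j')\big],
$$
and let $R=\sum_jr_j$. Each $r_j$ has mean zero in either argument when the other is fixed. Also $|r_j|\le u$, and for fixed $w$ the values of $r_j(w,\cdot)$ lie in an interval of length $u$.

By (9),
$$
g(w,s)-R(w,s)=\mathbb E\,g(w,S')+\mathbb E\,g(W',s)-\mathbb E\,g(W',S').
$$
The right side is a bounded function of $w$ plus a bounded function of $s$. It has the same mean under $P$ and $Q$, and it is orthogonal to $R$ in $L^2(Q)$. Since $J=\mathbb E_Pg-\mathbb E_Qg$, we obtain
$$
J=\sum_j\mathbb E_P[r_j],\qquad
\Gamma\triangleq\mathbb E_Q[R^2]=\sum_j\mathbb E_Q[r_j^2]=\mathbb E_Q[gR].\tag{11}
$$

The main step is to bound this variance by the generalization error itself.

**Lemma 3.** *$\Gamma\le\kappa J$, where $\kappa=1+u+\frac32\tau$.*

*Proof.* For all real $x$, we have $\varphi(x)\ge x^2/(1+x_-)$. This follows from $e^y-1\ge y$ and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$. By (11) and Cauchy–Schwarz,
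$$
\Gamma^2\le\mathbb E_Q\Big[\frac{g^2}{1+g_-}\Big]\,\mathbb E_Q\big[R^2(1+g_-)\big]\le J\big(\Gamma+\mathbb E_Q[R^2g_-]\big).\tag{12}
$$

Fix $w$, and let $\mathbb E_S$ denote expectation over $S\sim P_S$. Put
$$
v_j=\mathbb E_S[r_j^2],\qquad v=\sum_jv_j\le\frac{\tau^2}4,\qquad\lambda=-\mathbb E_S[g]\ge0.
$$
Averaged over $w\sim P_W$, the quantities $v$ and $\lambda$ give $\Gamma$ and $L$, respectively.

By the Efron–Stein inequality, a function of $m$ independent variables with differences bounded by $u$ has variance at most $mu^2/4=\tau^2/4$ (Boucheron et al., 2013, Corollary 3.2). By Lemma 2, this applies to both $g(w,\cdot)$ and $g_-(w,\cdot)$. In particular,
$$
\mathbb E_S[g_-]\le\lambda+\tfrac12\mathbb E_S|g-\mathbb E_Sg|\le\lambda+\frac\tau4.
$$

Write $R^2=\sum_jr_j^2+U$, where $U=2\sum_{j<l}r_jr_l$. Bounded differences and independence give $\mathbb E_S[g_-\mid S_j]\le\mathbb E_S[g_-]+u$. Thus
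$$
\sum_j\mathbb E_S[r_j^2g_-]\le v\Big(\lambda+\frac\tau4+u\Big).
$$
The $r_j$ are independent and centered, so $\mathbb E_SU=0$ and $\mathbb E_SU^2=4\sum_{j<l}v_jv_l\le2v^2$. Hence
$$
\mathbb E_S[Ug_-]=\mathrm{Cov}_S(U,g_-)\le\frac{v\tau}{\sqrt2}.
$$
Since $\frac14+\frac1{\sqrt2}<1$ and $v\le\tau^2/4$, adding the two estimates yields
$$
\mathbb E_S[R^2g_-]\le(u+\tau)v+\frac{\tau^2}4\lambda.
$$

Average over $w$, use $L\le J$, and substitute into (12):
$$
\Gamma^2\le(1+u+\tau)J\,\Gamma+\frac{\tau^2J^2}4.
$$
For nonnegative numbers, $x^2\le Ax+C^2$ implies $x\le A+C$. This proves the lemma. ∎

Bernstein's bound states that a centered random variable $Y$ with $|Y|\le u$ satisfies
$$
\log\mathbb E[e^{tY}]\le\frac{t^2\,\mathbb E[Y^2]}{2(1-tu/3)},\qquad0<t<3/u.
$$
The Donsker–Varadhan inequality for the pair $(W,S_j)$ gives
$$
t\,\mathbb E_P[r_j]\le I(W;S_j)+\log\mathbb E_Q[e^{tr_j}].
$$
Summing over $j$, and using (11) and Lemma 3, we obtain
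$$
tJ\le\sum_jI(W;S_j)+\frac{t^2\kappa J}{2(1-tu/3)}.
$$
Choose $t=1/(\kappa+u/3)$. The last term then equals $tJ/2$, so
$$
J\le\Big(2+\frac83u+3\tau\Big)\sum_jI(W;S_j).
$$
Since $u\le\tau$, this proves (6). ∎

### A.3 Proof of Corollary 1

Under $Q_i$, the pair $(W,Z_i)$ has law $P_W\otimes P_{Z_i}$. Data processing gives $I_{\mathrm{SKL}}(W;Z_i)\le D(P\|Q_i)+D(Q_i\|P)$, and Lemma 1 yields (7).

Now let $c<\infty$. By (5), (6) and $\Lambda(u)\le\tau/6$,
$$
\frac J{1+3\tau}\le2\sum_iI(W;Z_i)\le2I\le\Big(1+\frac\tau6\Big)J.\tag{13}
$$
Together with $2L=2J-2I$, this proves the claim for the first three quantities.

The density of $P_{W,Z_i}$ with respect to $P_W\otimes P_{Z_i}$ is $\mathbb E_{Q_i}[e^{\iota_i}\mid W,Z_i]$, which lies in $[e^{-u},e^u]$. By (10),
$$
(1-\Lambda(u))\,I_{\mathrm{SKL}}(W;Z_i)\le2I(W;Z_i)\le(1+\Lambda(u))\,I_{\mathrm{SKL}}(W;Z_i).\tag{14}
$$
Combining (7), (13) and (14) gives
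$$
J\ge\sum_iI_{\mathrm{SKL}}(W;Z_i)\ge\frac J{(1+3\tau)(1+\tau/6)}\ge(1-4\tau)J.\qquad∎
$$

## B. Example Details: Estimating the Mean of a Bit

### B.1 A Rare Hypothesis

Choose the prior with $\pi(1)/\pi(0)=\varepsilon e^{nu/2}$. With $N=\sum_iZ_i$,
$$
P(W=1\mid S)=\frac{\varepsilon e^{uN}}{1+\varepsilon e^{uN}}.
$$
Fix $\delta\in(0,1)$ and let $\varepsilon\to0$. Then $P_W(1)=\Theta(\varepsilon)$, and $P_{S|W=1}$ converges to the product Bernoulli law with parameter
$$
\delta'=\frac{\delta e^u}{1-\delta+\delta e^u}.
$$
The density of $P_{S|W=0}$ with respect to $P_S$ is uniformly $1+O(\varepsilon)$, so both divergences between these two laws are $O(\varepsilon^2)$. Now
$$
I=\sum_wP_W(w)D(P_{S|W=w}\|P_S),\qquad L=\sum_wP_W(w)D(P_S\|P_{S|W=w}).
$$
It follows that $I/L\to\mathrm{kl}(\delta'\|\delta)/\mathrm{kl}(\delta\|\delta')$, where $\mathrm{kl}$ is the binary KL divergence.

Next let $\delta\to0$. Then
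$$
\frac{\mathrm{kl}(\delta'\|\delta)}\delta\to ue^u-e^u+1,\qquad\frac{\mathrm{kl}(\delta\|\delta')}\delta\to e^u-1-u.
$$
By (10), the iterated limit of $I/L$ is $(1+\Lambda(u))/(1-\Lambda(u))$. Together with (1) and (5), this proves Proposition 1(a). ∎

### B.2 The Symmetric Case

Let $\delta=1/2$, let $\pi$ be uniform, and put $T=\frac u4\sum_i(2Z_i-1)$. Then $P_W$ is uniform, and $dP/dQ=e^{(2w-1)T}/\cosh T$. Consequently,
$$
J=\mathbb E[T\tanh T],\qquad L=\mathbb E[\log\cosh T],\qquad I\le\log2<1.
$$
We have $\mathbb ET^2=\tau^2/16$ and $\mathbb ET^4\le3(\mathbb ET^2)^2$. Hölder's inequality gives
$$
\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\frac{\tau}{4\sqrt3}\ge\frac\tau7.
$$
Since $x\tanh x\ge|x|-1$, we obtain $J/I\ge J\ge\tau/7-1$. Also $J/I\ge1$ by (1).

Suppose now that $n\to\infty$ and $\tau\to\tau_0\in(0,\infty)$. Then $T$ converges in law to $T_0\sim\mathcal N(0,\tau_0^2/16)$, with bounded second moments. Hence $J$ has a finite positive limit, and
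$$
L-I\to\mathbb E[2\log\cosh T_0-T_0\tanh T_0].
$$
The integrand is even and vanishes at zero. Its derivative $\tanh x-x/\cosh^2x$ is positive for $x>0$, so the limit is positive. Thus $\lim2I/J<1<\lim2L/J$.

Finally, $\sum_iI(W;Z_i)\le I$, and (14) gives $\sum_iI_{\mathrm{SKL}}(W;Z_i)\le2I/(1-\Lambda(u))$, where $u\to0$. This proves Proposition 1(b). ∎

## C. Proof of Theorem 2

### C.1 Upper Bound

The following scalar inequality lets us remove the partition function.

**Lemma 4.** *For all real $x$ and $t$,*
$$
(x-t)(e^{x+t}-1)\le\psi(x)\triangleq\frac{x^2}4+\frac38\big(e^{2x}-1-2x\big).
$$

*Proof.* Put $y=2x$ and $s=x+t$. We must show that
$$
M(y)\triangleq\sup_s\,(y-s)(e^s-1)\le\Psi(y)\triangleq\frac{y^2}{16}+\frac38(e^y-1-y).
$$
The derivative in $s$ is $e^s(y-s-1+e^{-s})$. The supremum is therefore attained at the unique solution $s=s(y)$ of $y=s+1-e^{-s}$, which is smooth in $y$ and has $s(0)=0$. Differentiating gives $M'=e^s-1$ and $M''=e^s/(1+e^{-s})$.

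Both $M$ and $\Psi$ vanish at zero together with their first derivatives. It thus suffices to prove $M''\le\Psi''$. With $\xi=1-e^{-s}<1$, we have $e^y=e^\xi/(1-\xi)$, and
$$
\Psi''-M''=\frac{\eta(\xi)}{8(1-\xi)(2-\xi)},\qquad\eta(\xi)=3(2-\xi)e^\xi-6-3\xi+\xi^2.
$$
Here $\eta(0)=\eta'(0)=0$ and $\eta''(\xi)=2-3\xi e^\xi$. Hence $\eta\ge0$ on $(-\infty,0]$. For $0\le\xi\le1$,
$$
(2-\xi)e^\xi=2+\xi-\sum_{l\ge3}\frac{l-2}{l!}\,\xi^l\ge2+\xi-(3-e)\xi^2.
$$
This gives $\eta(\xi)\ge(3e-8)\xi^2\ge0$. ∎

Let $\beta=\alpha/n$ and $X(w,z)=\beta(L_P(w)-\ell(w,z))$. For every $w$,
$$
\mathbb E[X(w,Z)]=0,\qquad\mathbb E[X(w,Z)^2]\le b^2,\qquad\mathbb E[e^{2X(w,Z)}]\le e^{2b^2}.
$$
The second-moment bound follows from Fatou's lemma applied to $2(e^{tX}-1-tX)/t^2$ as $t\downarrow0$. These three facts imply
$$
\mathbb E\big[\psi(X(w,Z)-b^2)\big]\le\frac{b^2+b^4}4+\frac38\cdot2b^2=b^2+\frac{b^4}4.\tag{15}
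$$

Fix $i$, and define the random probability measure
$$
\nu(dw)\propto\exp\Big(-\beta L_P(w)-\beta\sum_{l\ne i}\ell(w,Z_l)\Big)\pi(dw).
$$
It is independent of $Z_i$. Writing $X=X(w,Z_i)$, the Gibbs posterior is proportional to $e^X\nu(dw)$.

Put $T=\mathbb E[X(W,Z_i)\mid S]$, which is integrable by Lemma 1. Almost surely, $X$, $e^X$ and $Xe^X$ are $\nu$-integrable, and $\int(X-T)e^X\,d\nu=0$. Apply Lemma 4 with $x=X-b^2$ and $t=T-b^2$, and integrate against $\nu$. The exponential term on the left vanishes, leaving
$$
T-\int X\,d\nu\le\int\psi(X-b^2)\,d\nu.\tag{16}
$$
Take expectations in (16). Since $\nu$ is independent of $Z_i$, the integral on the left has mean zero, and (15) applies on the right. Hence $\mathbb E[X(W,Z_i)]\le b^2+b^4/4$. Averaging over $i$ gives $\beta\,\overline{\mathrm{gen}}\le b^2+b^4/4$, which is (8). ∎

### C.2 Lower Bound

We use the inequality of Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof. It states that a Bernoulli$(q)$ variable $Y$, with $q\in(0,1)\setminus\{1/2\}$, satisfies
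$$
\log\mathbb E[e^{t(Y-q)}]\le\frac{t^2}2\cdot\frac{1-2q}{2\log((1-q)/q)}\qquad\text{for all }t\in\mathbb R.\tag{17}
$$

Fix $\rho\in(0,1]$, and let $y>0$ be the unique solution of
$$
b^2=\frac{y\tanh(\rho y/2)}{2\rho}.
$$
Set $h=y/\beta$ and $q=1/(1+e^{\rho y})$. Let $\pi$ be uniform on $(\mathbb R/\mathbb Z)^d$, and let $Z$ be uniform on $\{1,\dots,d\}\times\mathbb R/\mathbb Z$. Define
$$
\ell(w,(l,x))=h\,\mathbf 1\{w_l-x\notin[0,q)\}.
$$
For every $w$, the loss is $h$ times a Bernoulli$(1-q)$ variable, so $L_P(w)=h(1-q)$. By (17), the loss is sub-Gaussian with squared parameter
$$
\frac{h^2\tanh(\rho y/2)}{2\rho y}=\frac{b^2}{\beta^2}=\sigma^2.
$$

As $d\to\infty$, the $n$ samples have distinct first coordinates with probability tending to one. The posterior is a product over the coordinates of $w$. On this event, each training loss therefore vanishes with posterior probability $q'=qe^y/(1-q+qe^y)$. Since the loss is bounded, $\overline{\mathrm{gen}}\to h(q'-q)$.

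We have $2q=1-\tanh(\rho y/2)$ and $2q'=1+\tanh((1-\rho)y/2)$. Dividing by $\sigma^2\beta$ gives
$$
G\ge\rho\Big(1+\frac{\tanh((1-\rho)y/2)}{\tanh(\rho y/2)}\Big).\tag{18}
$$
The right side depends only on $b$ and $\rho$.

Taking $\rho=1$ gives $G\ge1$. For $\rho=3/4$ and $b\to0$, we have $b^2=y^2/4+O(y^4)$, and the right side of (18) equals
$$
1+\frac{y^2}{96}+O(y^4)=1+\frac{b^2}{24}+O(b^4).
$$
For fixed $\rho<1$ and $b\to\infty$, it tends to $2\rho$. Letting $\rho\uparrow1$ proves the last claim. ∎
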